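\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tG}{\mathrm{G}}
\newcommand{\vc}[1]{\mathbf{#1}}

\begin{document}

\title{A short direct proof of the Bergel--Yellin--Shamai lower bound for dirty paper coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dirty paper coding (DPC) protects a transmission from interference that the transmitter knows in advance. Bergel, Yellin and Shamai bounded its rate from below using only second-order statistics, for memoryless noise that may be non-Gaussian and may depend on both the input and the interference. Their derivation rests on the Gel'fand--Pinsker coding theorem. This letter gives a short direct proof of the same bound in the same setting: the channel gain and the interference are independent iid sequences, the gain is known at both ends, and the noise has finite variance under a Gaussian input. Each message is represented by a Poisson cloud of points, and the error analysis reduces to the volumes of two regions and one application of the law of large numbers. No coding theorem, entropy inequality or lattice is used. The interference needs no moments, and the power constraint holds in every block.
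\end{abstract}

\section{Introduction}
A wireless transmitter often knows part of the interference that its receiver will see, for example because it generates that interference when serving other users. The remaining disturbance is harder to model. It may include distortion and the effect of channel estimation errors, which are not Gaussian and which depend on the transmitted signals. It is therefore useful to have rate guarantees that ask little of the noise.

Costa's dirty paper coding (DPC) \cite{costa} shows that known Gaussian interference costs no rate when the noise is Gaussian and independent. Bergel, Yellin and Shamai \cite{bys} proved a lower bound of the same form for memoryless noise of finite variance, with any distribution and any dependence on the input and the interference. Their proof has two layers. The existence of codes is taken from the Gel'fand--Pinsker theorem \cite{gp}, in a version for real alphabets and constrained inputs. The resulting rate is then estimated by differential entropy inequalities.

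We replace both layers by a single elementary argument. Every message is assigned a cloud of points, scattered with constant density over all of space. The transmitter picks a point of its cloud under the graph of one Gaussian density, and the receiver looks for a cloud that has a point under the graph of another. The interference only translates these two regions, so it does not change their volumes. Whether the chosen point lies in the second region is governed by a sum of squares, so the noise enters only through second moments.

Section \ref{sec:model} describes the channel and the earlier work on which we draw. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\section{System model \& Previous works}\label{sec:model}
As in \cite{bys}, the channel is real valued and has the form
\begin{equation}\label{e:model}
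Y=HX+Z+N,
\end{equation}
with input $X$, gain $H$, interference $Z$ and noise $N$. Bold letters denote blocks of $n$ symbols. The blocks $\vc H$ and $\vc Z$ have independent and identically distributed (iid) entries, and are independent of each other and of the message. The transmitter knows both blocks in advance, and the receiver knows $\vc H$. Given everything on the transmitter's side, the noise samples $N_i$ are independent, with laws $f_{N|X,Z}(\cdot|X_i,Z_i)$. None of these laws needs to have a density.

Let $P=\sigma_X^2>0$ be the allowed power. A code of rate $R$ has $M=\lceil 2^{nR}\rceil$ equiprobable messages, an encoder $(m,\vc h,\vc z)\mapsto\vc x$ and a decoder $(\vc h,\vc y)\mapsto\hat m$. We require $\|\vc x\|^2\le nP$ for every $(m,\vc h,\vc z)$, which implies the average power constraint of \cite{bys}. The capacity $C$ is the supremum of the rates at which the error probability can be made to vanish as $n\to\infty$.

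\subsection{Previous works}
The proof in \cite{bys} follows Costa \cite{costa} and Cohen and Lapidoth \cite{cl}. It starts from the achievability of the Gel'fand--Pinsker rate
\begin{equation}\label{e:gp}
I(U;Y|H)-I(U;Z|H),
\end{equation}
takes $U=X+\alpha Z$ with a Gaussian $X$, and uses the maximum entropy property of the Gaussian law. From this route we keep Costa's linear scaling, and the regression of the noise on the input and the interference that is used in \cite{bys}.

A second route uses dithered lattices \cite{zse,esz}, and is the source of the idea that a code which looks the same everywhere in space is indifferent to the interference. It was followed in \cite{spawc} for noise that is uncorrelated with the input and the interference, and there it depends on the existence of good high-dimensional lattices. For the Gaussian dirty paper channel, scalar lattices combined with probabilistic shaping also suffice \cite{sener}.

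The work closest to our method is that of Li and Anantharam \cite{la}. Building on \cite{leg}, they derive the achievability of \eqref{e:gp} from their Poisson matching lemma, in the shortest proof of it that we know. The use of a Poisson process with an extra height coordinate as a codebook comes from these papers, and our argument can be viewed as a threshold variant of theirs that needs no matching lemma.

The other ingredients also have a history. Sampling a point under the graph of a density is von Neumann's rejection method \cite{vn}. Braverman and Rao \cite{br} let a sender and a receiver search common random points under two different graphs. Anantharam and Baccelli \cite{ab} studied stationary Poisson codebooks for additive noise. Lapidoth \cite{lap} showed that a Gaussian codebook with a Gaussian decoding metric achieves a rate determined by the noise power alone. Our contribution is to combine these ideas into a proof of the full bound that never passes through \eqref{e:gp}.

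\section{Main results}\label{sec:main}
Let $X_\tG$ be a zero-mean Gaussian variable of variance $P$, independent of $(H,Z)$. Let $N_\tG$ and $Y_\tG$ be the noise and the output of \eqref{e:model} when the input is $X_\tG$. We write $\sigma^2$ for variances and $\rho$ for correlation coefficients.\footnote{To include the degenerate cases, a correlation coefficient is taken to be $0$ if one of its variables has zero or infinite variance. In the bounds, $c/0=\infty$ for $c>0$, and $0/0=0$.}

\begin{theorem}[Bergel, Yellin and Shamai {\cite[Theorem 1]{bys}}]\label{th:main}
If $\sigma_{N_\tG}^2<\infty$, then the capacity of the channel \eqref{e:model} with power $\sigma_X^2$ satisfies
\begin{equation}\label{e:main}
C\ge E\left[\frac12\log_2\left(1+\frac{\bigl(H+\rho_{X_\tG N_\tG}\frac{\sigma_{N_\tG}}{\sigma_X}\bigr)^2\,\sigma_X^2}{\bigl(1-\rho_{X_\tG N_\tG}^2-\rho_{ZN_\tG}^2\bigr)\,\sigma_{N_\tG}^2}\right)\right].
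\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:pth}.
\end{IEEEproof}

The condition on $\sigma_{N_\tG}^2$ is implicit in \cite{bys}, since it is needed to define the correlation coefficients. No moment of $H$ or $Z$ is assumed, and the right-hand side of \eqref{e:main} may be infinite. The special case singled out in \cite{bys} follows at once.

\begin{corollary}[Uncorrelated noise]
If $\sigma_{N_\tG}^2<\infty$ and $\rho_{X_\tG N_\tG}=0$, then
\begin{equation}
C\ge E\left[\frac12\log_2\left(1+\frac{H^2\sigma_X^2}{\sigma_{N_\tG}^2}\right)\right].
\end{equation}
\end{corollary}
\begin{IEEEproof}
The denominator in \eqref{e:main} is at most $\sigma_{N_\tG}^2$.
\end{IEEEproof}

We obtain the theorem from the next lemma, which converts a mean square error into a rate. In it, $a$ is an offset that the transmitter can compute, and $b$ is the receiver's estimate of the input plus that offset.

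\begin{lemma}\label{lem:code}
Let $a(h,z)$, $b(h,y)$ and $D(h)$ be real measurable functions with $0<D\le P$, and put
\begin{equation}\label{e:V}
V_\tG=X_\tG+a(H,Z)-b(H,Y_\tG).
\end{equation}
If $E[V_\tG^2|H]\le D(H)$, then
\begin{equation}\label{e:R0}
C\ge R_0:=E\left[\frac12\log_2\frac{P}{D(H)}\right].
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Section \ref{sec:plem}.
\end{IEEEproof}

\section{Proofs}\label{sec:proofs}
Apart from the law of large numbers and the central limit theorem, we use only the basic description of a Poisson process of unit intensity in Euclidean space \cite[Ch.~2]{kingman}. The number of its points in a Borel set of finite volume is a Poisson variable whose mean is that volume. Given their number, these points are independent and uniform in the set.

\subsection{Proof of Lemma \ref{lem:code}}\label{sec:plem}
We may assume $R_0>0$. Fix $0<R<R_0$ and let $M=\lceil2^{nR}\rceil$. Let $p$ and $q_{\vc h}$ be the densities on $\mathbb R^n$ of independent zero-mean Gaussian coordinates with variances $P,\dots,P$ and $D(h_1),\dots,D(h_n)$, respectively. Define two regions in $\mathbb R^n\times\mathbb R$:
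\begin{align}
\mathcal A&=\bigl\{(\vc x,t):\ 0<t\le n\,p(\vc x),\ \ \|\vc x\|^2\le nP\bigr\},\\
\mathcal B_{\vc h}&=\bigl\{(\vc v,t):\ 0<t\le q_{\vc h}(\vc v)/(nM)\bigr\}.
\end{align}
Their volumes are $n\gamma_n$ and $1/(nM)$, where $\gamma_n=\int_{\|\vc x\|^2\le nP}p(\vc x)\,d\vc x$ tends to $1/2$ by the central limit theorem.

\emph{The code.} Draw independent Poisson processes $\Pi_1,\dots,\Pi_M$ of unit intensity in $\mathbb R^n\times\mathbb R$. Let $\vc a$ and $\vc b$ be the vectors with entries $a(H_i,Z_i)$ and $b(H_i,Y_i)$. To send message $m$, the transmitter chooses uniformly at random one of the points $(\vc U,T)$ of $\Pi_m$ in $\mathcal A+(\vc a,0)$, and transmits $\vc X=\vc U-\vc a$. If there is no such point, it transmits $\vc 0$. In both cases $\|\vc X\|^2\le nP$. If exactly one process has a point in $\mathcal B_{\vc H}+(\vc b,0)$, the receiver outputs its index. Otherwise it outputs $1$.

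When $m$ is sent, an error requires one of three events.

\emph{1) The transmitter finds no point.} Its region has volume $n\gamma_n$ for every $\vc a$, so this has probability $e^{-n\gamma_n}$.

\emph{2) Another process has a point in the receiver's region.} Each $\Pi_{m'}$ with $m'\ne m$ is independent of $(\vc H,\vc Y)$, and so has on average $1/(nM)$ points there. Hence this has probability at most $1/n$.

\emph{3) A point is chosen, but lies outside the receiver's region.} Put $\vc V=\vc U-\vc b=\vc X+\vc a-\vc b$. In this event $q_{\vc H}(\vc V)/(nM)<T\le n\,p(\vc X)$, and therefore
\begin{equation}\label{e:miss}
\frac1n\log_2\frac{q_{\vc H}(\vc V)}{p(\vc X)}<\frac1n\log_2(n^2M).
\end{equation}
Given $(\vc H,\vc Z)$ and that a point is chosen, $(\vc X,T)$ is uniform in $\mathcal A$, so the density of $\vc X$ is at most $p/\gamma_n$. The third event thus has probability at most $\delta_n/\gamma_n$, where $\delta_n$ is the probability of \eqref{e:miss} when the same channel is fed an input of density $p$, independent of $(\vc H,\vc Z)$. For that input, the left-hand side of \eqref{e:miss} is the average of $n$ iid copies of
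\begin{equation}\label{e:llr}
\frac12\log_2\frac{P}{D(H)}+\frac{\log_2e}{2}\left(\frac{X_\tG^2}{P}-\frac{V_\tG^2}{D(H)}\right).
\end{equation}
The first term is nonnegative with mean $R_0$. By hypothesis, the second is integrable with nonnegative mean. The law of large numbers shows that the average converges almost surely to a constant in $[R_0,\infty]$, whereas the right-hand side of \eqref{e:miss} tends to $R<R_0$. Hence $\delta_n\to0$.

The error probability is therefore at most
\begin{equation}\label{e:total}
e^{-n\gamma_n}+\frac1n+\frac{\delta_n}{\gamma_n}\longrightarrow0 .
\end{equation}
This probability is an average over the processes and over the random seed used for the transmitter's choice, which are independent of the message and of $(\vc H,\vc Z)$. Some fixed realization of them does at least as well, and it is a code of rate $R$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:main}}\label{sec:pth}
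Regress the noise on the independent variables $X_\tG$ and $Z$:
\begin{equation}
N_\tG=\kappa X_\tG+\lambda Z+\mu+W,\qquad
\kappa=\rho_{X_\tG N_\tG}\frac{\sigma_{N_\tG}}{\sigma_X},\quad
\lambda=\rho_{ZN_\tG}\frac{\sigma_{N_\tG}}{\sigma_Z}.
\end{equation}
Here $\lambda=0$ if $\sigma_Z$ is zero or infinite, and the constant $\mu$ makes $E[W]=0$. Then $(X_\tG,W)$ is independent of $H$, $E[X_\tG W]=0$, and $E[W^2]$ is the denominator in \eqref{e:main}. With $G=H+\kappa$ and $S=(1+\lambda)Z+\mu$, the output is $Y_\tG=GX_\tG+S+W$.

Fix $s>E[W^2]$ and choose
\begin{equation}
\beta=\frac{GP}{G^2P+s},\qquad a=\beta S,\qquad b=\beta Y_\tG,\qquad D=\frac{Ps}{G^2P+s}.
\end{equation}
The term $S$ cancels in \eqref{e:V}, leaving $V_\tG=(sX_\tG-GPW)/(G^2P+s)$. Consequently
\begin{equation}
E[V_\tG^2|H]\le\frac{s^2P+G^2P^2s}{(G^2P+s)^2}=D ,
\end{equation}
and Lemma \ref{lem:code} gives $C\ge E\bigl[\frac12\log_2(1+G^2P/s)\bigr]$. Letting $s$ decrease to $E[W^2]$ yields \eqref{e:main} by monotone convergence.\hfill$\blacksquare$

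For comparison, the shortest complete proof that we can assemble from earlier work has four parts: the Poisson matching lemma, the coding theorem deduced from it \cite[Theorem~2]{la}, an added argument for the power constraint, and the entropy estimates of \cite{bys}. The matching lemma is needed there because the receiver tries to recover the transmitted point, so one must control the rest of the process conditionally on the transmitter's selection. Our receiver tests each cloud against a fixed threshold. Further points of the correct cloud then do no harm, and the other clouds are independent of the selection. The power constraint is one inequality in the definition of $\mathcal A$. The entropy estimates disappear because the clouds have constant intensity and both graphs are Gaussian, so that the rate appears directly in \eqref{e:llr}. The price is some slack at finite block length, through the factor $n^2$ in \eqref{e:miss}, which does not affect the capacity bound.

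\section{Conclusions}\label{sec:conc}
The lower bound of \cite{bys} has been proved directly from the definition of capacity, for the memoryless channel \eqref{e:model} with noise of finite variance under a Gaussian input. The proof accounts separately for the two forms of robustness in the bound. The distribution of the interference is immaterial because translations preserve volume. The noise matters only through second-order statistics because the logarithm of a Gaussian density is quadratic. Like other random coding arguments, the proof establishes that good codes exist without providing an efficient construction.

\end{document}
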